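# Inference with Neural Net Estimators in Supermodular Network Games Without Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural net estimator (NNE) of Wei and Jiang reports its own accuracy, and they recommend it for network data, where standard errors are often unavailable. The reported accuracy is Bayesian. We show when it is also correct in repeated samples. We consider one binary game with strategic complementarities, independent shocks from a known smooth distribution, and play at the least equilibrium. The network is arbitrary and no weak dependence is imposed.

Suppose payoffs are bounded, NNE sees all $n$ choices, and its prior-averaged $L^4$ error is $o(n^{-1/3})$. Then, in the large-training limit and outside a vanishing fraction of parameter values, NNE is asymptotically unbiased and locally minimax, its expected reported variance matches its mean squared error, and posterior intervals have nominal coverage. With moments as input, coverage can fail on a nonvanishing fraction of parameter values. For any trained net with the same accuracy, we restore it outside a vanishing fraction by continuing the observed cascade under a small random parameter shift. We verify the accuracy condition at every positive interaction strength for logit and probit peer effects, under identification conditions that include a positive share of uninfluenced individuals.

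## 1 Introduction

Many datasets in marketing and economics record a single outcome of a single large game: who adopted a product, who took up a habit, which pairs formed a link. Such games are easy to simulate, but inference is hard. When choices reinforce each other strongly, one shock can move a large part of the population. Sample moments then need not obey a central limit theorem, or even a law of large numbers.

Wei and Jiang (2025) propose a way around this difficulty. Their NNE is trained on simulated datasets to predict the parameter that generated each one. They prove that its outputs converge to a posterior mean and covariance as the training set grows. They list choices on networks among its suitable applications, and suggest its reported accuracy where no standard error formula is known.

Their theorem does not establish that this accuracy is correct at the true parameter. A posterior is calibrated on average over the training distribution. A 95% interval can meet that standard by always covering at 95% of parameter values and never covering at the rest. The usual way to exclude such behavior is a Bernstein–von Mises theorem, which requires the limit theory that is missing for these games.

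This paper proves frequentist validity without that limit theory. We study binary games with strategic complementarities, independent smooth shocks, and least-equilibrium selection. Our bounds hold in finite samples, and their constants do not depend on the network.

Section 2 gives the two main results. Proposition 1 concerns the large-training limit of NNE with the full data as input. With bounded payoffs, it bounds the *absolute* coverage error, averaged over the parameter space, by $C(nr^3)^{1/10}$, where $r$ is the estimation error. Overcoverage cannot offset undercoverage in this bound. The same quantity controls the relative bias, the error in the reported variance, and the gap to the local minimax risk. The requirement $r=o(n^{-1/3})$ concerns a quantity that can be assessed on simulated validation examples.

Proposition 2 concerns any net, trained on any moments and any number of examples. We continue the observed cascade under a small random parameter shift, apply the net, and subtract the shift. Under the same rate requirement, a simulated critical value then gives asymptotically exact coverage outside a vanishing fraction of parameter values. The prior-averaged error distribution is asymptotically unchanged.

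Section 3 shows that both qualifications are needed. The full-data posterior can fail at a tipping point, and a posterior based on a moment can fail on a set of nonvanishing measure. Section 4 verifies the rate requirement for a class of peer effect models that allows strong interactions and very large hubs.

### 1.1 Literature

The closest results for network games are the central limit theorems of Leung (2019) and, for network formation, Leung and Moon (2019). They use branching process conditions that limit how far a shock propagates. Kojevnikov, Marmer and Song (2021) assume that dependence decays with network distance. Menzel (2016) treats many exchangeable players who interact through aggregates. We need neither decay nor exchangeability. In return, we require complementarities and a specified equilibrium. These are also the main restrictions of Graham and Pelican (2023), who show how to simulate the likelihood.

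Some procedures are valid without weak dependence. Gao and Li (2026) obtain finite-sample confidence sets from inequalities in network formation models. In any simulable model one can invert Monte Carlo tests (Dufour 2006). For a single coefficient, projection or maximization over the remaining parameters generally makes such procedures conservative. They also do not address whether a posterior or a point estimator is correctly calibrated. To our knowledge, Proposition 1 is the first such result for these games on arbitrary networks.

For posteriors based on summaries, Frazier et al. (2018) and Li and Fearnhead (2018) derive frequentist limit theory from a central limit theorem for the summaries. Wieck-Sosa and Shalizi (2026) prove concentration of neural posteriors. Alokda, Porciani and Eggemeier (2026) document the gap between average and fixed-parameter coverage in an application.

Several ingredients of our proofs are classical. Revealing thresholds in stages goes back to Sellke (1983) and is standard for threshold models (Kempe, Kleinberg and Tardos 2003; Mossel and Roch 2010). Le Cam (1973) showed that limits of local experiments, when they exist, are translation invariant at almost every parameter. We prove an approximate invariance without assuming that limits exist. Our telescoping of mutual information resembles the argument of Montanari (2008). The identity in Section 4 is a version of the Wald identity for epidemics (Ball 1986; Picard and Lefèvre 1990).

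## 2 Inference from one network

### 2.1 Setup

There are $n$ binary decisions, collected in $y\in\{0,1\}^n$. We call $y_i=1$ adoption. An equilibrium satisfies

$$
y_i=\mathbf 1\{\varepsilon_i\le u_i(y;\theta)\},\qquad u_i(y;\theta)=\theta'z_i(y)+o_i(y). \tag{1}
$$

The functions $z_i$ and $o_i$ are known and do not depend on $y_i$. They incorporate the covariates and the network, which are held fixed. The shocks $\varepsilon_i$ are independent with known distribution function $F$. Write $\Lambda=-\log(1-F)$.

The parameter space $\Theta\subset\mathbb R^p$ is a compact box with nonempty interior. Let $\Theta^\kappa$ denote its closed $\kappa$-neighborhood.

**Assumption 1.** There are constants $K\ge1$ and $\kappa>0$ such that:

(i) The first coordinate of $z_i(y)$ equals one, and $|z_i(y)|\le K$.

(ii) For every $\theta\in\Theta^{2\kappa}$, each $u_i(y;\theta)$ is nondecreasing in $y$.

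(iii) All values $u_i(y;\theta)$ with $\theta\in\Theta^{2\kappa}$ lie in an interval on which $\Lambda$ and $\Lambda'$ are finite and positive, and on which $\log\Lambda$ and $\log\Lambda'$ are $K$-Lipschitz.

Part (ii) places $\Theta$ inside the region of complementarities, so an unknown peer coefficient is bounded away from zero. Part (iii) always holds for logit shocks. It holds for probit shocks when payoffs are bounded. No part requires interactions to be small.

By (ii), best-response iteration from $y=0$ increases to the least equilibrium, which we denote by $y(\theta)$. This is the observed outcome. Its law is $P_\theta$, with expectation $\mathbb E_\theta$. Whenever we compare $y(\theta)$ across parameter values, we use the same shocks.

Let $N\ge1$ be any number such that

$$
N\ge\sum_i\max_{y,\ \theta\in\Theta^{2\kappa}}\Lambda(u_i(y;\theta)).
$$

This is the effective sample size. With bounded payoffs we can take $N$ proportional to $n$. The setup also covers sparse link formation among $v$ agents, with one decision per pair, logit shocks, $o_i=-\log v$, and an indicator of a common friend in $z_i$. In that case $N$ can be taken proportional to $v$.

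We write $\operatorname{avg}g=|\Theta|^{-1}\int_\Theta g(\theta)\,d\theta$. In this section and its proofs, $C$ denotes a constant that depends only on $\Theta$, $K$ and $\kappa$.

### 2.2 NNE with the full data

NNE draws $\vartheta$ uniformly from $\Theta$, simulates $Y=y(\vartheta)$, and learns to predict $\vartheta$ from $Y$. Let $\Pi(\cdot\mid y)$ be the corresponding posterior, with mean $\mu(y)$ and covariance $V(y)$. These two functions are the large-training limits of NNE's outputs.

Fix a unit vector $b$, so that $b'\theta$ is the parameter of interest. Define

$$
r=\max\Big\{N^{-1/2},\ \big(\mathbb E|\mu(Y)-\vartheta|^4\big)^{1/4}\Big\},\qquad
s=\big(\mathbb E|b'(\mu(Y)-\vartheta)|^4\big)^{1/4}.
$$

The triangle inequality and conditional Jensen's inequality give, for every estimator $T$,

$$
\big(\mathbb E|\mu(Y)-\vartheta|^4\big)^{1/4}\le2\big(\mathbb E|T(Y)-\vartheta|^4\big)^{1/4}. \tag{2}
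$$

Thus the population validation error of any trained net yields a bound on $r$.

Let

$$
Q(\theta,y)=\Pi(\{t:b't\le b'\theta\}\mid y)
$$

be the posterior rank of the truth. Intervals between posterior quantiles have exact coverage at $\theta$ when this rank is uniform under $P_\theta$. Define the risk and the local minimax risk by

$$
R(\theta)=\mathbb E_\theta(b'\mu(y)-b'\theta)^2,\qquad
R^*(\theta)=\inf_T\ \sup_{t\in\Theta,\ |t-\theta|\le(K+1)\delta_*}\mathbb E_t(T(y)-b't)^2,
$$

where $\delta_*=(r^2/N)^{1/5}$.

**Proposition 1.** *Suppose Assumption 1 holds, and let $\eta=(Nr^3)^{1/10}$. Then:*

(i) $\displaystyle\operatorname{avg}\sup_{0\le\alpha\le1}\big|P_\theta\{Q(\theta,y)\le\alpha\}-\alpha\big|\le C\eta$.

(ii) $\operatorname{avg}\big|\mathbb E_\theta\, b'\mu(y)-b'\theta\big|\le C\eta s$.

(iii) $\operatorname{avg}\big|R(\theta)-\mathbb E_\theta\, b'V(y)b\big|\le C\eta s^2$.

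(iv) $\operatorname{avg}\big(R(\theta)-R^*(\theta)\big)_+\le C\eta s^2$. $\square$

In words, sufficient accuracy implies validity. If $r=o(N^{-1/3})$, then $\eta\to0$. By Markov's inequality, all four errors, in units of $1$, $s$, $s^2$ and $s^2$, are at most $\sqrt\eta$ outside a fraction $C\sqrt\eta$ of $\Theta$.

Proposition 2 of Wei and Jiang (2025) states that suitably growing shallow nets, minimizing their Gaussian loss, converge in probability in $L^2$ to the posterior mean and covariance. It requires compact supports, continuous targets and a uniformly positive definite covariance. These conditions hold here because $y$ takes finitely many values and each posterior has a density. Every value of $y$ also has positive probability. For each fixed game, parts (ii)–(iv) therefore hold for their trained net, up to errors that vanish in probability as the training set grows.

Part (i) concerns posterior quantiles. We do not claim that the posterior is normal.

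The idea of the proof is as follows. Raising all payoffs slightly makes the cascade continue from its observed state. The law of this continuation depends only weakly on $\theta$, so it reveals little new information. It could also erase information. But information that is only slowly replenished cannot be erased quickly throughout $\Theta$. At most parameter values, therefore, shifting the parameter simply translates the posterior. Coverage is then nearly constant locally, and Bayesian calibration determines the constant.

### 2.3 NNE with moments and a finite training set

Now let $\widehat\mu:\{0,1\}^n\to\Theta$ and $\widehat\sigma:\{0,1\}^n\to(0,\infty)$ be arbitrary functions. For example, they can be the point estimate, projected onto $\Theta$, and the reported standard deviation of a net trained on moments. We condition on the training set.

Call a shift $a\in\mathbb R^p$ *forward* if $a'z_i(y)\ge0$ for all $i$ and $y$. For such a shift, define the *continuation law* $\mathsf P_{\theta,a}(\cdot\mid y)$ as follows. For each nonadopter, independently draw a shock from $F$ conditioned to exceed $u_i(y;\theta)$. Keep all existing adopters, and iterate best responses at $\theta+a$ until no one else adopts.

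Let $W$ have density proportional to $(1-|w|)_+$ on $\mathbb R^p$, and let $e_1$ be the first coordinate vector. For $\delta>0$, the random shift

$$
a=\delta(Ke_1+W) \tag{3}
$$

is forward and satisfies $|a|\le(K+1)\delta$.

**Algorithm 1: NNE with a random continuation.** Choose $\delta$ and integers $1\le k\le B$. Given the observed $y$:

1. Compute $\widetilde\theta=\widehat\mu(y)$. Draw independent shifts $a_0,\ldots,a_B$ from (3).
2. Draw $y^*\sim\mathsf P_{\widetilde\theta,a_0}(\cdot\mid y)$, and set $\widehat\theta=\widehat\mu(y^*)-a_0$.
3. For $\ell=1,\ldots,B$, simulate a fresh outcome $y^{(\ell)}\sim P_{\widetilde\theta+a_\ell}$ and compute
$$T_\ell=\big|b'(\widehat\mu(y^{(\ell)})-\widetilde\theta-a_\ell)\big|\big/\widehat\sigma(y^{(\ell)}).$$
4. Report $\widehat\theta$ and the interval $\mathcal I=b'\widehat\theta\pm T_{(k)}\widehat\sigma(y^*)$, where $T_{(k)}$ is the $k$th smallest of $T_1,\ldots,T_B$.

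Define

$$
U(\theta)=\frac1N\,\mathbb E_\theta\sum_i\Lambda(u_i(y;\theta)),\qquad
\Delta(\theta)=\mathbb E\,U(\theta+a)-U(\theta),
$$

and let $r_\theta^2=\mathbb E_\theta|\widehat\mu(y)-\theta|^2$. For logit shocks, $U$ is a normalized expected inclusive value. It lies in $[0,1]$ and is nondecreasing under forward shifts. Thus $\Delta(\theta)$ measures the aggregate response to a small shift. It is large near a tipping point.

**Proposition 2.** *Suppose Assumption 1 holds and $0<\delta\le\kappa/(K+1)$. For every $\theta\in\Theta$:*

(i) *The coverage probability, over both the data and the simulations, satisfies*
$$
\Big|\Pr\nolimits_\theta(b'\theta\in\mathcal I)-\frac{k}{B+1}\Big|
\le Cr_\theta\sqrt{N\Delta(\theta)}+C\sqrt{r_\theta/\delta}.
$$

(ii) *The laws of $\widehat\theta-\theta$ and $\widehat\mu(y(\theta+a))-(\theta+a)$ are within $Cr_\theta\sqrt{N\Delta(\theta)}$ in total variation.*

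*Moreover, $\operatorname{avg}\Delta\le C\delta$. Consequently, if $\operatorname{avg}r_\theta^2\le\widehat r^{\,2}$ and $\delta=(N\widehat r)^{-1/2}$, both bounds have average at most $C(N\widehat r^{\,3})^{1/4}$.* $\square$

The net need not approximate a posterior. The continuation produces data whose parameter is random by design, and the simulations in Step 3 reproduce that randomness. If $r_\theta=O(N^{-1/2})$ and $\delta\sqrt N\to\infty$, coverage is asymptotically exact at every $\theta$ with $\Delta(\theta)\to0$.

Part (ii) says that the new estimator inherits the original net's errors at nearby parameter values. Since $\vartheta+a$ and $\vartheta$ have laws within $C\delta$ in total variation, the prior-averaged error distribution is asymptotically unchanged when $N\widehat r^{\,3}\to0$ and $\delta\to0$.

## 3 Illustration by two examples

Both examples have logit shocks and a scalar parameter, with $z_i=1$ and $b=1$.

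In the first, a known bonus becomes available once half the population adopts:

$$
u_i(y;\theta)=\theta+\lambda\mathbf 1\Big\{\sum_{j\ne i}y_j\ge n/2\Big\},\qquad\Theta=[-1,1]. \tag{4}
$$

In the second, $\Theta=[0,1]$ and there are $v^2$ leaders, each with payoff $\theta$. Let $S$ be the number of leaders who adopt. For a constant $\Gamma\ge1$, there are also $\lfloor v/\Gamma\rfloor$ followers, with payoffs

$$
u_j(y;\theta)=\theta+5(\log v)\big(2\cdot\mathbf 1\{S\ge j\Gamma v\}-1\big),\qquad j=1,\ldots,\lfloor v/\Gamma\rfloor. \tag{5}
$$

The moment $m$ is the number of adopting followers, or equivalently their adoption rate. Both examples satisfy Assumption 1 with $N$ proportional to $n$.

**Proposition 3.**

(i) *In model (4), for a sufficiently large fixed $\lambda$, we have $r=O(n^{-1/2})$. Nevertheless, for all large $n$, the equal-tailed 95% posterior interval has coverage at most $0.6$ at $\theta=0$.*

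(ii) *In model (5), for a sufficiently large fixed $\Gamma$, the posterior mean given $m$ has prior-averaged $L^4$ error $O(n^{-1/2})$. Nevertheless, for all large $v$, the rank $Q_m$ of the truth in the posterior given $m$ satisfies*
$$
\operatorname{avg}\sup_{0\le\alpha\le1}|P_\theta(Q_m\le\alpha)-\alpha|\ge1/5.\qquad\square
$$

The first example shows that Proposition 1 must allow exceptional parameter values. The second shows that it does not extend to moment inputs under Assumption 1, even with root-$n$ accuracy and unlimited training. Proposition 2 applies to that example and repairs the failure.

## 4 Application to peer effects

Consider the logit or probit model

$$
u_i(y;\theta)=x_i'\beta+\lambda\sum_jw_{ij}y_j,\qquad\theta=(\beta,\lambda). \tag{6}
$$

The covariates are uniformly bounded and have first coordinate one. The weights are nonnegative, with zero diagonal and row sums at most one. The parameter space is any fixed box on which $\lambda>0$. Assumption 1 then holds with $N$ proportional to $n$.

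Define the residuals

$$
\xi_i(\theta)=\frac{1-y_i}{1-F(u_i(y;\theta))}-1.
$$

For every network and every interaction strength, they satisfy

$$
\mathbb E_\theta\prod_{i\in S}\xi_i(\theta)=0\qquad\text{for every nonempty }S. \tag{7}
$$

In particular, they are exactly uncorrelated, however dependent the choices are.

Let $I_0$ be the set of individuals who put no weight on anyone. They may still influence others. Let $d_j=\sum_iw_{ij}$ measure the influence of individual $j$.

**Proposition 4.** *Identity (7) holds in model (6). Suppose also that, for some fixed $c_0>0$,*

$$
\frac1n\sum_{i\in I_0}x_ix_i'\succeq c_0\,\mathrm{Id},\qquad
\frac1n\sum_{j:\,d_j\le\sqrt n}d_j\ge c_0. \tag{8}
$$

*Then $r=O(n^{-1/2})$, and Proposition 1 holds with $\eta=O(n^{-1/20})$. The constants depend only on $\Theta$, $c_0$ and the bound on the covariates.* $\square$

The first condition identifies $\beta$. The second requires some of the influence to come from outside the largest hubs. Neither limits the size of cascades. For example, a fixed share of the population may respond only to one uninfluenced celebrity. That group's adoption rate stays near one of two separated values, depending on a single shock. Proposition 4 still applies.

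Condition (8) is only one way to obtain the required accuracy. Propositions 1 and 2 do not use it.

## 5 Conclusion

In the games studied here, accuracy of order $o(N^{-1/3})$ is enough for the full-data limit of NNE to be valid and locally minimax outside a vanishing fraction of parameter values. A random continuation extends the coverage guarantee to equally accurate nets with moment inputs and finite training sets.

Three questions remain. We do not know whether the full-data posterior must be asymptotically normal at most parameter values. We do not know whether the rate requirement can be weakened, and we have not optimized the exponents in our bounds. Finally, correlated shocks and unobserved choices break the continuation argument and would need a different approach.

## Appendix: Proofs

We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for Kullback–Leibler divergence, $I$ for mutual information, and $\mathcal L$ for a law. We repeatedly use the elementary bound

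$$
\mathrm{TV}\big(\mathcal L(t+\delta W),\mathcal L(t'+\delta W)\big)\le C|t-t'|/\delta, \tag{9}
$$

which holds because the density of $W$ has an integrable gradient. Note that $W$ is symmetric. We first establish four lemmas.

**Lemma 1.** *Fix $\theta\in\Theta^\kappa$ and a set $S$ of decisions. Let $y^S$ be the least equilibrium when the members of $S$ are barred from adopting. Then $y(\theta)$ vanishes on $S$ if and only if*
$$\varepsilon_i>u_i(y^S;\theta)\quad\text{for all }i\in S,$$
*and in that case $y(\theta)=y^S$.*

*If $a$ is forward and $\theta+a\in\Theta^\kappa$, the law of $y(\theta+a)$ given $y(\theta)=y$ is $\mathsf P_{\theta,a}(\cdot\mid y)$.*

*Proof.* Comparing the two iterations from zero gives $y^S\le y(\theta)$. If the displayed inequalities hold, $y^S$ is an equilibrium of the unrestricted game, so it equals $y(\theta)$. Conversely, if $y(\theta)$ vanishes on $S$, so does every iterate leading to it. The two iterations then coincide, and the inequalities are equilibrium conditions.

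Now take $S=\{i:y_i=0\}$. The first part gives

$$
\{y(\theta)=y\}=\{y^S=y\}\cap\bigcap_{i\in S}\{\varepsilon_i>u_i(y;\theta)\}.
$$

The first event on the right involves only shocks outside $S$. Hence, given $y(\theta)=y$, the shocks in $S$ are independent and have the truncated laws in the definition of $\mathsf P_{\theta,a}$.

Since $a$ is forward, $y(\theta)\le y(\theta+a)$. Best-response iteration at $\theta+a$, started from $y(\theta)$, increases and stays below $y(\theta+a)$. Its limit is an equilibrium, so it equals $y(\theta+a)$. Existing adopters remain adopters throughout, so only the shocks in $S$ are needed. $\square$

**Lemma 2.** *Let $a$ be forward, with $\theta,t,\theta+a,t+a\in\Theta^\kappa$. There is a function $D_{\theta,a}\ge0$, not depending on $t$, such that for every $y$,*

$$
\mathrm{KL}\big(\mathsf P_{\theta,a}(\cdot\mid y)\,\|\,\mathsf P_{t,a}(\cdot\mid y)\big)\le CN|\theta-t|^2D_{\theta,a}(y), \tag{10}
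$$

*and $\mathbb E_\theta D_{\theta,a}(y)=U(\theta+a)-U(\theta)$. In addition,*

$$
\mathrm{KL}(P_\theta\|P_t)\le CN|\theta-t|^2. \tag{11}
$$

*Proof.* Record the whole continuation $y^0=y,y^1,\ldots,y^n$. Given the history through $y^j$, the remaining nonadopters have independent shocks, each conditioned to exceed the last payoff offered. They therefore adopt independently in the next round, with probabilities $1-e^{-h_{ij}(\theta)}$, where

$$
\begin{aligned}
h_{i0}(\theta)&=\Lambda(u_i(y;\theta+a))-\Lambda(u_i(y;\theta)),\\
h_{ij}(\theta)&=\Lambda(u_i(y^j;\theta+a))-\Lambda(u_i(y^{j-1};\theta+a)),\qquad j\ge1.
\end{aligned}
$$

Fix the history. Each increment has the form

$$
h=d\int_0^1\Lambda'(u+\omega d)\,d\omega,
$$

where $u$ and $u+d$ are the two payoffs. Both payoffs are $K$-Lipschitz in the parameter. By Assumption 1(iii), the logarithm of the integral is $K^2$-Lipschitz.

For $j=0$, the factor $d=a'z_i(y)$ does not depend on the parameter. For $j\ge1$, it is an affine function of $\theta+a$ that is nonnegative on $\Theta^{2\kappa}$. Hence $d\ge\kappa|\nabla d|$ on $\Theta^\kappa$. Either $d$ vanishes identically, or $\log d$ is $\kappa^{-1}$-Lipschitz on this convex set. Thus $h_{ij}(\theta)$ and $h_{ij}(t)$ either both vanish or satisfy

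$$
|g|\le C|\theta-t|,\qquad g=\log\big(h_{ij}(t)/h_{ij}(\theta)\big).
$$

A Bernoulli variable with mean $1-e^{-h}$ is the indicator that a Poisson variable with mean $h$ is positive. By data processing, the divergence between the two Bernoulli laws is at most

$$
h_{ij}(\theta)(e^g-1-g)\le C|\theta-t|^2h_{ij}(\theta),
$$

where we used that $\Theta^\kappa$ is bounded.

Sum over decisions and rounds by the chain rule. For each $i$ the increments telescope, so by monotonicity their total is at most

$$
\sum_i\big[\Lambda(u_i(y^n;\theta+a))-\Lambda(u_i(y;\theta))\big].
$$

Define $ND_{\theta,a}(y)$ as the expectation of this sum under $\mathsf P_{\theta,a}(\cdot\mid y)$. Discarding the intermediate rounds cannot increase divergence, which proves (10). Lemma 1 gives the formula for $\mathbb E_\theta D_{\theta,a}$.

For (11), repeat the argument for the iteration from zero, with $h_{i0}(\theta)=\Lambda(u_i(0;\theta))$. Its logarithm is Lipschitz by Assumption 1(iii), and all increments together sum to at most $N$. $\square$

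For the next two lemmas, fix $\delta>0$. Let $\Theta^\circ$ consist of the points of $\Theta$ at distance at least $(K+3)\delta$ from its boundary. Then

$$
\Pr(\vartheta\notin\Theta^\circ)\le C\delta. \tag{12}
$$

Write $\Pi+a$ for the translate of a measure $\Pi$ by $a$, and define

$$
\tau_a(\theta)=\mathrm{TV}\big(\Pi(\cdot\mid y(\theta))+a,\ \Pi(\cdot\mid y(\theta+a))\big).
$$

**Lemma 3.** *For every forward $a$ with $|a|\le(K+1)\delta$,*

$$
\mathbb E\big[\mathbf 1\{\vartheta\in\Theta^\circ\}\tau_a(\vartheta)\big]\le C\big(\sqrt{N\delta^3}+r/\delta\big).
$$

*Proof.* **Step 1: localizing the prior.** Let $\gamma=\vartheta-\delta W$, with $W$ independent of $\vartheta$ and the shocks. Given $Y$, let $\vartheta'$ be an independent posterior draw.

Conditionally on $Y$, consider the distance between the joint law of $(\vartheta,\gamma)$ and the product of its marginals. It can be computed by conditioning on either variable. Convexity and (9) then give

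$$
\begin{aligned}
\mathbb E\,\mathrm{TV}\big(\mathcal L(\vartheta\mid Y,\gamma),\Pi(\cdot\mid Y)\big)
&=\mathbb E\,\mathrm{TV}\big(\mathcal L(\gamma\mid\vartheta),\mathcal L(\gamma\mid Y)\big)\\
&\le C\,\mathbb E|\vartheta-\vartheta'|/\delta\le Cr/\delta.
\end{aligned}\tag{13}
$$

Call $c$ *interior* if the ball of radius $\delta$ around it lies in $\Theta$. At an interior $c$, the density of $\gamma$ is $1/|\Theta|$, and the law of $\vartheta$ given $\gamma=c$ is that of $c+\delta W$. Put $Y_c=y(c+\delta W)$ and

$$
e(c)=\mathbb E\,\mathrm{TV}\big(\mathcal L(c+\delta W\mid Y_c),\Pi(\cdot\mid Y_c)\big).
$$

By (13), the integral of $e$ over all interior points is at most $Cr/\delta$.

**Step 2: little information is gained.** Let $\Theta'$ be the box of points of $\Theta$ at distance at least $(K+2)\delta$ from the boundary. For $c\in\Theta'$, both $c$ and $c+a$ are interior.

Conditional mutual information is at most the expected divergence from any reference kernel that does not depend on $W$. Use the kernel $\mathsf P_{c,a}$. Lemmas 1 and 2 give

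$$
I(W;Y_{c+a}\mid Y_c)\le CN\delta^2\,\mathbb E\big[U(c+\delta W+a)-U(c+\delta W)\big].
$$

For any bounded function $g$, cancellation on the overlap of two boxes gives

$$
\Big|\int_{\Theta'}[g(c+a)-g(c)]\,dc\Big|\le C|a|\sup|g|. \tag{14}
$$

Since $0\le U\le1$, it follows that

$$
\int_{\Theta'}I(W;Y_{c+a}\mid Y_c)\,dc\le CN\delta^3. \tag{15}
$$

**Step 3: little information is lost.** For interior $c$, put $J(c)=I(W;Y_c)$. By (11), with reference law $P_c$, we have $0\le J(c)\le CN\delta^2$. The chain rule gives

$$
I(W;Y_c\mid Y_{c+a})=J(c)-J(c+a)+I(W;Y_{c+a}\mid Y_c).
$$

Integrating, and using (14) and (15), yields

$$
\int_{\Theta'}I(W;Y_c\mid Y_{c+a})\,dc\le CN\delta^3. \tag{16}
$$

Compare each of $\mathcal L(W\mid Y_c)$ and $\mathcal L(W\mid Y_{c+a})$ with $\mathcal L(W\mid Y_c,Y_{c+a})$. The two expected divergences are the integrands in (15) and (16). The Pinsker and Cauchy–Schwarz inequalities imply

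$$
\int_{\Theta'}\mathbb E\,\mathrm{TV}\big(\mathcal L(W\mid Y_c),\mathcal L(W\mid Y_{c+a})\big)\,dc\le C\sqrt{N\delta^3}.
$$

**Step 4: returning to the uniform prior.** For $c\in\Theta'$, the triangle inequality gives

$$
\mathbb E\,\tau_a(c+\delta W)\le e(c)+e(c+a)+\mathbb E\,\mathrm{TV}\big(\mathcal L(W\mid Y_c),\mathcal L(W\mid Y_{c+a})\big).
$$

Since $\vartheta\in\Theta^\circ$ implies $\gamma\in\Theta'$, integration over $\Theta'$ completes the proof. $\square$

**Lemma 4.** *Let $\psi(\theta,y)$ satisfy $\mathbb E[\psi(\vartheta,Y)\mid Y]=0$ and $\mathbb E\psi(\vartheta,Y)^2\le16$. Write $\psi_\theta=\psi(\theta,y(\theta))$, and let $a$ be an independent draw from (3). Then*

$$
\operatorname{avg}|\mathbb E\psi_\theta|
\le\mathbb E\big[\mathbf 1\{\vartheta\notin\Theta^\circ\}|\psi_\vartheta|\big]
+\mathbb E\big[\mathbf 1\{\vartheta\in\Theta^\circ\}|\psi_{\vartheta+a}-\psi_\vartheta|\big]+Cr/\delta.
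$$

*Proof.* Let $\rho$ be the density of $a$. For $\theta\in\Theta^\circ$, the conditional mean condition gives

$$
\begin{aligned}
\mathbb E\psi_{\theta+a}
&=|\Theta|\,\mathbb E\big[\rho(\vartheta-\theta)\psi(\vartheta,Y)\big]\\
&=|\Theta|\,\mathbb E\big[\{\rho(\vartheta-\theta)-\rho(\mu(Y)-\theta)\}\psi(\vartheta,Y)\big].
\end{aligned}
$$

Integrate the absolute value over $\theta$. By (9), the result is at most

$$
C\,\mathbb E\big[|\vartheta-\mu(Y)|\,|\psi(\vartheta,Y)|\big]/\delta\le Cr/\delta.
$$

The triangle inequality now proves the lemma. $\square$

### Proof of Proposition 1

The four left-hand sides are at most $1$, $s$, $2s^2$ and $s^2$, so we may assume $\eta\le1$. Take $\delta=\delta_*$. Then

$$
\sqrt{N\delta^3}=r/\delta=\eta^2.
$$

Since $r\ge N^{-1/2}$, we have $N\delta\ge1$, and hence $\delta\le\eta^2$. Thus both (12) and the bound in Lemma 3 are at most $C\eta^2$. The latter remains true for an independent random shift from (3).

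**Part (i).** Each posterior has a density, so $Q(\vartheta,Y)$ is uniform given $Y$. Apply Lemma 4 to $\psi=\mathbf 1\{Q\le\alpha\}-\alpha$. Writing $Q_\theta=Q(\theta,y(\theta))$, we have

$$
\int_0^1\big|\mathbf 1\{Q_{\theta+a}\le\alpha\}-\mathbf 1\{Q_\theta\le\alpha\}\big|\,d\alpha
=|Q_{\theta+a}-Q_\theta|\le\tau_a(\theta).
$$

Integrating the bound of Lemma 4 over $\alpha$ therefore gives

$$
\operatorname{avg}\int_0^1|\Pr(Q_\theta\le\alpha)-\alpha|\,d\alpha\le C\eta^2.
$$

If a distribution function on $[0,1]$ differs from the uniform one by $d$ at some point, monotonicity makes their integrated absolute difference at least $d^2/2$. Jensen's inequality proves (i).

**Parts (ii) and (iii).** Let $\nu_\theta$ be the law of $b'(t-\theta)/s$ when $t\sim\Pi(\cdot\mid y(\theta))$. Let $M_j(\theta)$ be its $j$th moment, a random variable. With $\vartheta'$ as in Lemma 3,

$$
\mathbb E M_4(\vartheta)=s^{-4}\,\mathbb E|b'(\vartheta'-\vartheta)|^4\le16.
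$$

By translation, also $\mathbb E[\mathbf 1\{\vartheta\in\Theta^\circ\}M_4(\vartheta+a)]\le16$.

For probability measures $\nu$ and $\nu'$, the Cauchy–Schwarz inequality gives

$$
\Big|\int g\,d(\nu-\nu')\Big|\le\big(2\,\mathrm{TV}(\nu,\nu')\big)^{1/2}\Big(\int g^2\,d(\nu+\nu')\Big)^{1/2}.
$$

We have $\mathrm{TV}(\nu_\theta,\nu_{\theta+a})\le\tau_a(\theta)$. Apply the inequality with $g(\omega)=\omega$ and $g(\omega)=\omega^2$. Apply it also to the two product measures, with $g(\omega,\omega')=\omega\omega'$. For each $G\in\{M_1,M_2,M_1^2\}$, we obtain

$$
|G(\theta+a)-G(\theta)|\le C\tau_a(\theta)^{1/2}\big(1+M_4(\theta)+M_4(\theta+a)\big)^{1/2}.
$$

Lemma 3, (12) and Cauchy–Schwarz now yield

$$
\mathbb E\big[\mathbf 1\{\vartheta\in\Theta^\circ\}|G(\vartheta+a)-G(\vartheta)|\big]
+\mathbb E\big[\mathbf 1\{\vartheta\notin\Theta^\circ\}|G(\vartheta)|\big]\le C\eta. \tag{17}
$$

The two functions

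$$
M_1=\frac{b'(\mu(y)-\theta)}s,\qquad
2M_1^2-M_2=\frac{(b'(\mu(y)-\theta))^2-b'V(y)b}{s^2}
$$

satisfy the conditions of Lemma 4. For the second, note that its square is at most $M_2^2\le M_4$. Lemma 4 and (17) prove (ii) and (iii).

**Part (iv).** With $\gamma$ as in Lemma 3, put

$$
X=b'\big(\mathbb E[\vartheta\mid Y,\gamma]-\mu(Y)\big).
$$

Let $\tau$ be the random distance on the left of (13). Apply Hölder's inequality to $g(t)=b'(t-\mu(Y))$:

$$
X^2\le(2\tau)^{3/2}\Big(\mathbb E[g(\vartheta)^4\mid Y,\gamma]+\mathbb E[g(\vartheta)^4\mid Y]\Big)^{1/2}.
$$

Since $\tau\le1$, it follows that $\mathbb EX^2\le Cs^2(\mathbb E\tau)^{1/2}\le C\eta s^2$.

For $\theta\in\Theta^\circ$, let $c=\theta+K\delta e_1$. The minimax risk $R^*(\theta)$ is at least the Bayes risk under the prior $\mathcal L(c+\delta W)=\mathcal L(\theta+a)$. By orthogonality of conditional expectation, this gives

$$
R^*(\theta)\ge\mathbb E\,R(\theta+a)-\mathbb E[X^2\mid\gamma=c].
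$$

Hence

$$
(R(\theta)-R^*(\theta))_+\le\mathbb E|R(\theta+a)-R(\theta)|+\mathbb E[X^2\mid\gamma=c].
$$

Integrate over $\Theta^\circ$ and divide by $|\Theta|$. The second term contributes at most $\mathbb EX^2$. The first term, and the contribution of $R$ outside $\Theta^\circ$, are at most $C\eta s^2$ by (17) with $G=M_1^2$. $\square$

### Proof of Proposition 2

If Step 2 of the algorithm used $\theta$ in place of $\widetilde\theta$, Lemma 1 would give $(a_0,y^*)$ exactly the law of $(a,y(\theta+a))$. Bound (10) holds for each $y$, so we may apply it with $t=\widehat\mu(y)$. The Pinsker and Cauchy–Schwarz inequalities give

$$
\begin{aligned}
\zeta&:=\mathrm{TV}\big(\mathcal L(a_0,y^*),\mathcal L(a,y(\theta+a))\big)\\
&\le C\sqrt N\,\mathbb E\big[|\widehat\mu(y(\theta))-\theta|\,D_{\theta,a}(y(\theta))^{1/2}\big]
\le Cr_\theta\sqrt{N\Delta(\theta)}.
\end{aligned}
$$

This proves (ii).

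For (i), define $T(t,y)=|b'(\widehat\mu(y)-t)|/\widehat\sigma(y)$. Let $H_t$ be the distribution function of $T(t+a,y(t+a))$. It is continuous because $a$ has a density and $y$ takes finitely many values. By (9),

$$
\sup|H_{\widetilde\theta}-H_\theta|\le C|\widetilde\theta-\theta|/\delta.
$$

The interval covers precisely when $T_0:=T(\theta+a_0,y^*)$ is at most $T_{(k)}$. The law of $H_\theta(T_0)$ is within $\zeta$ of uniform.

Given $(y,a_0,y^*)$, the variable $Z=H_{\widetilde\theta}(T_{(k)})$ is the $k$th order statistic of $B$ independent uniforms. It is therefore independent of $T_0$ and has mean $k/(B+1)$.

Fix $\omega>0$. Outside an event of probability at most $Cr_\theta/(\delta\omega)$, the two distribution functions differ by at most $\omega$. In that case,

$$
H_\theta(T_0)<Z-\omega\ \Longrightarrow\ T_0\le T_{(k)}\ \Longrightarrow\ H_\theta(T_0)\le Z+\omega.
$$

The coverage error is thus at most $\zeta+\omega+Cr_\theta/(\delta\omega)$. Optimizing over $\omega$ proves (i).

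Finally, the cancellation in (14), applied on $\Theta$ to $U$, gives $\operatorname{avg}\Delta\le C\delta$. By Cauchy–Schwarz and Jensen, both bounds have average at most

$$
C\widehat r\sqrt{N\delta}+C\sqrt{\widehat r/\delta}.
$$

Substituting $\delta=(N\widehat r)^{-1/2}$ completes the proof. $\square$

### Proof of Proposition 3

**Part (i).** If fewer than $n/2$ shocks are at most $\theta$, then $y_i=\mathbf 1\{\varepsilon_i\le\theta\}$ for every $i$. Otherwise $y_i=\mathbf 1\{\varepsilon_i\le\theta+\lambda\}$ for every $i$. Call the second outcome *tipped*. It is recognized from $\sum_iy_i\ge n/2$.

Clip the adoption rate to the range of the relevant function, $F(\cdot)$ or $F(\cdot+\lambda)$, on $\Theta$, and invert. The error is at most a constant times the larger of two binomial sampling errors. By (2), $r=O(n^{-1/2})$ for fixed $\lambda$.

Let $A$ be the set of tipped outcomes with $\Pi([-1,0]\mid y)\ge1/40$. Bayes' formula and Hoeffding's inequality give

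$$
\int_{-1}^1P_t(A)\,dt\le40\int_{-1}^0P_t(\text{tipped})\,dt\le C_0/\sqrt n, \tag{18}
$$

where $C_0$ does not depend on $\lambda$.

Let $\mathsf B_t$ be the law of $n$ independent Bernoulli variables with mean $F(t+\lambda)$. For a tipped outcome, $P_t(y)=\mathsf B_t(y)G_t(y)$, where

$$
G_t(y)=\Pr\Big\{\operatorname{Bin}\Big(\sum_iy_i,\frac{F(t)}{F(t+\lambda)}\Big)\ge n/2\Big\}.
$$

The ratio equals $(e^t+e^{-\lambda})/(e^t+1)$, so $G_t$ is nondecreasing in $t$.

For $t\ge0$, the bound $F'(u)\le e^{-u}$ gives $\mathrm{KL}(\mathsf B_t\|\mathsf B_0)\le nt^2e^{-\lambda}/2$. By Pinsker's inequality,

$$
P_t(A)\ge\sum_{y\in A}\mathsf B_t(y)G_0(y)\ge P_0(A)-\tfrac12t\sqrt n\,e^{-\lambda/2}.
$$

Integrate over $0\le t\le2P_0(A)e^{\lambda/2}/\sqrt n$, an interval contained in $\Theta$ for large $n$. Comparison with (18) gives

$$
P_0(A)^2\le C_0e^{-\lambda/2}.
$$

The posterior interval can cover zero only if the outcome is untipped or belongs to $A$. The first event has $P_0$-probability at most $1/2$. For large $\lambda$, the second has probability at most $0.1$.

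**Part (ii).** Uniformly in $\theta$, we have $m=\lfloor S/(\Gamma v)\rfloor$ except with probability $O(v^{-4})$. Clipping $\Gamma m/v$ to $F(\Theta)$ and inverting gives an estimator with $L^4$ error $O(v^{-1})=O(n^{-1/2})$. The argument for (2) transfers this rate to the posterior mean given $m$.

Let $m'=\lfloor vF(\vartheta)/\Gamma\rfloor$, a deterministic function of $\vartheta$. For $v\ge\Gamma$, the probability that $vF(\vartheta)/\Gamma$ lies within $\Gamma^{-1/2}$ of an integer is $O(\Gamma^{-1/2})$. By Chebyshev's inequality,

$$
\Pr\big\{|S/(\Gamma v)-vF(\vartheta)/\Gamma|>\Gamma^{-1/2}\big\}\le1/(4\Gamma).
$$

Thus, for large fixed $\Gamma$ and all large $v$, we have $\Pr(m\ne m')\le\epsilon:=1/60$.

The joint laws of $(\vartheta,m)$ and $(\vartheta,m')$ are then within $\epsilon$ in total variation, as are their second marginals. Their posterior kernels, both evaluated at $m$, are therefore within $2\epsilon$ in expected total variation. Let $Q'$ be the rank of the truth in the posterior given $m'$. Adding the event $m\ne m'$ gives $\mathbb E|Q_m-Q'|\le3\epsilon$.

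For fixed $\theta$, the rank $Q'$ is deterministic. Every $q\in[0,1]$ satisfies

$$
\int_0^1|\mathbf 1\{q\le\alpha\}-\alpha|\,d\alpha=\frac{q^2+(1-q)^2}2\ge\frac14.
$$

Consequently,

$$
\operatorname{avg}\int_0^1|P_\theta(Q_m\le\alpha)-\alpha|\,d\alpha\ge\frac14-3\epsilon=\frac15.
$$

The supremum over $\alpha$ is at least the integral. $\square$

### Proof of Proposition 4

Constants in this proof may depend on the quantities listed in the proposition.

Fix $S$ and condition on the shocks outside $S$. These determine $y^S$. By Lemma 1,

$$
\prod_{i\in S}(1+\xi_i(\theta))=\prod_{i\in S}\frac{\mathbf 1\{\varepsilon_i>u_i(y^S;\theta)\}}{1-F(u_i(y^S;\theta))},
$$

which has conditional expectation one. Inclusion–exclusion gives (7).

We next use Azuma's (1967) argument for multiplicative systems. The residuals are bounded by a constant $M$. Convexity gives

$$
e^{\omega\xi_i}\le\cosh(\omega M)+\frac{\xi_i}M\sinh(\omega M).
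$$

Multiply these inequalities and apply (7). For any real $\omega_1,\ldots,\omega_n$,

$$
\mathbb E_\theta\exp\Big(\sum_i\omega_i\xi_i(\theta)\Big)\le\exp\Big(\frac{M^2}2\sum_i\omega_i^2\Big). \tag{19}
$$

Define $G=(G_1,G_2)$ by

$$
G_1(t)=\frac1n\sum_{i\in I_0}x_i\xi_i(t),\qquad G_2(t)=\frac1n\sum_i\xi_i(t).
$$

By (19), $\mathbb E_\theta|G(\theta)|^4\le C/n^2$, uniformly in $\theta$.

It remains to invert these equations. Let all payoffs lie in $[\underline u,\overline u]$. For a sufficiently small $c>0$, let $\mathcal E$ be the event that both

$$
\frac1n\sum_{i\in I_0}x_ix_i'\mathbf 1\{\varepsilon_i>\overline u\}\succeq c\,\mathrm{Id}
$$

and

$$
\frac1n\sum_i\sum_{j:\,d_j\le\sqrt n}w_{ij}\mathbf 1\{\varepsilon_i>\overline u,\ \varepsilon_j\le\underline u\}\ge c.
$$

By (8) and $w_{ii}=0$, the two expectations are at least $2c\,\mathrm{Id}$ and $2c$. Hoeffding's inequality controls the matrix entrywise.

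Changing $\varepsilon_j$ changes the unnormalized double sum by at most $1+d_j\mathbf 1\{d_j\le\sqrt n\}$. Since $\sum_jd_j\le n$, the squares of these bounds sum to at most $4n^{3/2}$. The bounded differences inequality therefore gives $\Pr(\mathcal E^c)\le Ce^{-\sqrt n/C}$.

An individual with $\varepsilon_i>\overline u$ never adopts, and one with $\varepsilon_j\le\underline u$ always adopts. The derivative of $1/(1-F)$ is bounded above and away from zero on the payoff interval. Hence, on $\mathcal E$, holding the observed $y$ fixed, the following hold throughout $\Theta$:

$$
\nabla_\beta G_1\succeq C^{-1}\mathrm{Id},\qquad
\partial_\lambda G_1=0,\qquad
\partial_\lambda G_2\ge C^{-1},\qquad
|\nabla_\beta G_2|\le C.
$$

The first two bound a change in $\beta$ by a constant times the change in $G_1$. The last two then bound the change in $\lambda$. Thus

$$
|t-\theta|\le C|G(t)-G(\theta)|\qquad\text{for all }t\in\Theta.
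$$

Let $T$ minimize $|G|$ over $\Theta$. On $\mathcal E$, we have $|T-\theta|\le2C|G(\theta)|$. Off $\mathcal E$, the error is bounded by the diameter of $\Theta$. Therefore

$$
\sup_{\theta\in\Theta}\mathbb E_\theta|T-\theta|^4\le C/n^2.
$$

By (2), $r=O(n^{-1/2})$, and so $(Nr^3)^{1/10}=O(n^{-1/20})$. $\square$
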